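\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\title{PAC-Bayes Bounds for Unbounded Martingales\\ through a Quadratic Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hg} proved a PAC-Bayes bound for unbounded martingales which holds at all
times and for all posteriors. The existing proofs combine an exponential
supermartingale, a lemma on mixtures, Ville's inequality and the change of measure
inequality. We give a two-paragraph proof, with the same constants and in the same
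generality, which invokes none of these results. It uses a product of quadratic
polynomials, which is a martingale by linearity of conditional expectation. A
difference of squares and the inequality $\log t\le t-1$ then produce the variance
terms and the Kullback--Leibler term in a single step. The batch and online bounds
of the same authors follow in a few lines.
\end{abstract}

\section{Introduction}

A PAC-Bayes bound controls an average over predictors under every posterior $Q$ at
once, at a price given by the Kullback--Leibler divergence from $Q$ to a prior $P$.
\citet{seldin} obtained such bounds for martingales with bounded increments.
\citet[Theorem~2.1]{hg} removed the boundedness assumption: with probability at
least $1-\delta$, for all times $m$ and posteriors $Q$,
\begin{equation}\label{eq:hg}
|M_m(Q)|\le\frac{\KL(Q,P)+\log(2/\delta)}{\lambda}
+\frac{\lambda}{2}\bigl([M]_m(Q)+\langle M\rangle_m(Q)\bigr),
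\end{equation}
where $[M]$ and $\langle M\rangle$ are the total and predictable quadratic
variations. Our subject is the proof of \eqref{eq:hg}. We first describe the
existing argument, so that the two can be compared.

\subsection{Understanding the bound: the established route of proof}

\subsubsection{Four building blocks}\label{sec:blocks}

The original proof rests on four lemmas.
\begin{itemize}
\item \textbf{An exponential supermartingale.} For each predictor and each real
$\eta$, the process $\exp(\eta M_m-\frac{\eta^2}{2}([M]_m+\langle M\rangle_m))$ is
a supermartingale. This is imported from \citet[Lemmas~2.1 and~B.1]{bt}. They bound
the sum of the one-step expectations at $\eta$ and $-\eta$ using
$\cosh x\le e^{x^2/2}$, bound the second from below by Jensen's inequality, and
apply $1+x\le e^x$ twice.
\item \textbf{Conditional Fubini.} Integration against $P$ commutes with
conditional expectation, so the prior average of these processes is again a
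supermartingale.
\item \textbf{Ville's inequality} \citep{ville}. By optional stopping, this average
stays below $1/\delta$ forever with probability at least $1-\delta$.
\item \textbf{Change of measure} \citep{csiszar,dv}. A bound on the prior average
of an exponential gives a bound on every posterior average of its exponent.
\end{itemize}
A union bound over $\eta=\pm\lambda$ then gives \eqref{eq:hg}.

\subsubsection{From the original proof to general recipes}

The most economical derivation we know is that of \citet{cwr}. They gather the last
three blocks into one general theorem and recover \eqref{eq:hg} by applying it to
the first. More recently, \citet[Theorem~4.10]{bals} derived the PAC-Bayes
martingale inequality from a variational identity for relative entropy. Both works
take the exponential supermartingale as an input. This leaves two questions.

\paragraph{Is an exponential supermartingale needed?}
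It is not. The statement involves only the first two conditional moments of an
increment. These determine the conditional mean of any quadratic polynomial in that
increment, so with quadratic factors there is no expectation to estimate.

\paragraph{Is a separate change of measure step needed?}
It is not either. Once the factors are quadratic, the passage from their product to
$M_m$ and the passage from $P$ to $Q$ use the same tangent line to the logarithm,
and they can be made together.

\subsection{Originality of this approach}

We use two facts about real numbers. The first is $\log t\le t-1$ for $t>0$. The
second is that the positive numbers $1\pm x+x^2/2=\frac12(1+(1\pm x)^2)$ satisfy
\begin{equation}\label{eq:id}
\Bigl(1+x+\frac{x^2}{2}\Bigr)\Bigl(1-x+\frac{x^2}{2}\Bigr)
=\Bigl(1+\frac{x^2}{2}\Bigr)^2-x^2=1+\frac{x^4}{4}\ge1 .
\end{equation}
One factor in \eqref{eq:id} is used to build a martingale, and the tangent line is
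applied to the other.

\paragraph{Which ingredients come from earlier work?}
Identity \eqref{eq:id} is a form of Sophie Germain's identity. The two polynomials
are those of \citet{cat09,cat12}, who used them for robust mean estimation,
including in PAC-Bayesian arguments. His influence functions lie between
$-\log(1-x+x^2/2)$ and $\log(1+x+x^2/2)$, and \eqref{eq:id} is the reason such
functions exist. \citet[Lemma~8 and Section~10.5]{wr} made his construction
sequential, so we claim no novelty for the product itself. The pairing of $x$ with
$-x$ appears, in additive form, in the proof of Bercu and Touati recalled above.
Splitting an event according to a first passage time is Kolmogorov's device, and is
how the maximal inequality is proved in \citet{doob}. Applying $\log t\le t-1$ to a
ratio of densities is the textbook proof of Gibbs' inequality. Adding the processes
for the two signs is also standard. What we have not found in the literature is the
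derivation of \eqref{eq:hg} from these products, in which one pointwise inequality
does the work of both the Bercu--Touati lemma and the change of measure.

\subsection{Contributions and outline}

Our contribution is a simpler proof of a known theorem. Section~\ref{sec:main}
states the theorem and Section~\ref{sec:proof} contains the whole proof.
Sections~\ref{sec:batch} and~\ref{sec:online} recover the batch and online bounds
of \citet{hg}. Appendix~\ref{app:delyon} shows how to reach the sharper constants
that are also known. The main proof uses none of these later parts.

\section{A short route to the bound for unbounded martingales}

\subsection{Main result}\label{sec:main}

\paragraph{Framework.}
The sample $S=(z_i)_{i\ge1}$ has an arbitrary law and is adapted to a filtration
$(\F_i)_{i\ge0}$. Write $\E_i=\E[\,\cdot\mid\F_i]$, and let $(\HH,\Sigma)$ be a
measurable space of predictors. For each $h\in\HH$, let $(X_i(h))_{i\ge1}$ be a real
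martingale difference sequence, and set
$v_i(h)=\E_{i-1}[X_i(h)^2]\in[0,\infty]$. As is implicit whenever these quantities
are averaged over $h$, we take $X_i$ to be $\F_i\otimes\Sigma$-measurable and $v_i$
to be $\F_{i-1}\otimes\Sigma$-measurable. Put
\[
M_m(h)=\sum_{i=1}^mX_i(h),\qquad [M]_m(h)=\sum_{i=1}^mX_i(h)^2,\qquad
\langle M\rangle_m(h)=\sum_{i=1}^mv_i(h).
\]
For a function $g$ and a probability measure $Q$ on $\HH$, write $g(Q)=\int g\,dQ$.
We set $\KL(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $\KL(Q,P)=\infty$ otherwise.
A bound whose right-hand side is infinite is regarded as true.

\paragraph{Main result.}
We prove \eqref{eq:hg} with the absolute value inside the posterior average.

\begin{theorem}\label{th:main}
Fix a data-free prior $P$ on $\HH$, $\lambda>0$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, simultaneously for all $m\ge1$ and all probability
measures $Q$ on $\HH$,
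\[
\E_{h\sim Q}|M_m(h)|\le\frac{\KL(Q,P)+\log(2/\delta)}{\lambda}
+\frac{\lambda}{2}\bigl([M]_m(Q)+\langle M\rangle_m(Q)\bigr).
\]
\end{theorem}

\paragraph{Analysis of the bound.}
Since $|M_m(Q)|\le\E_{h\sim Q}|M_m(h)|$, this contains Theorem~2.1 of \citet{hg} in
full. There is no restriction on $\lambda$, on $\HH$ or on the dependence within the
sample, and conditional variances may be infinite. The position of the absolute
value is a minor by-product. The established route would also give it if a sign
were attached to each predictor.

\paragraph{Comparison with literature.}
We compare our proof with the route of Section~\ref{sec:blocks}, counting the proofs
of the lemmas on which that route relies.
\begin{enumerate}
\item The estimate of a conditional exponential moment disappears, and with it the
bound on $\cosh$ and Jensen's inequality. The only conditional mean we compute is
that of a quadratic polynomial.
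\item The conditional Fubini lemma disappears. We use the martingale property for
one predictor at a time, and never need it for the prior average.
\item The optional stopping theorem disappears. Our process is an exact martingale,
so uniformity in time takes the single line \eqref{eq:first}. The exponential
process could not be used in that line: for a supermartingale, the equality there
becomes an inequality in the wrong direction.
\item The change of measure is no longer a separate lemma. It costs one more entry
in the list \eqref{eq:list}.
\end{enumerate}
Both proofs work by controlling the prior average of a positive process.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
Replacing $X_i$ by $\lambda X_i$, we may assume $\lambda=1$. Let $K=2/\delta$ and,
omitting the argument $h$,
\begin{equation}\label{eq:W}
W_m=\prod_{i=1}^m\frac{1+X_i+X_i^2/2}{1+v_i/2}
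+\prod_{i=1}^m\frac{1-X_i+X_i^2/2}{1+v_i/2},
\end{equation}
where a fraction is read as $1$ if $v_i=\infty$. Each fraction is positive and has
mean $1$ given $\F_{i-1}$, so for each $h$, $(W_m(h))_m$ is a positive martingale
of mean $2$. Let $\tau$ be the first $m\ge1$ with $W_m(P)>K$, or $\infty$ if there
is none. Since $\{\tau=m\}\in\F_m$, Tonelli's theorem gives, for every $n$,
\begin{equation}\label{eq:first}
K\,\PP(\tau\le n)\le\sum_{m=1}^n\int\E[W_m(h)\one_{\tau=m}]\,dP(h)
=\sum_{m=1}^n\int\E[W_n(h)\one_{\tau=m}]\,dP(h)\le2 .
\end{equation}
Hence, with probability at least $1-\delta$, we have $W_m(P)\le K$ for all $m$.

Fix such an outcome, and any $m$ and $Q$ for which the right-hand side of the
theorem is finite. Let $q=dQ/dP$. For $Q$-almost every $h$ we have $0<q<\infty$ and
$v_1,\dots,v_m<\infty$. For such an $h$, choose $s=\pm1$ with $sM_m=|M_m|$, and
consider the $2m+1$ positive numbers
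\begin{equation}\label{eq:list}
1-sX_i+\frac{X_i^2}{2}\quad(i\le m),\qquad\quad
1+\frac{v_i}{2}\quad(i\le m),\qquad\quad \frac{W_m}{Kq}.
\end{equation}
Their product is at least $1/(Kq)$. Indeed, if we keep only the term of
\eqref{eq:W} with sign $s$, its denominators cancel and its numerators pair off by
\eqref{eq:id}. Summing $\log t\le t-1$ over these numbers therefore gives
\begin{equation}\label{eq:point}
-\log(Kq)\le-|M_m|+\frac{[M]_m+\langle M\rangle_m}{2}
+\Bigl(\frac{W_m}{Kq}-1\Bigr).
\end{equation}
Move $|M_m|$ to the left and $\log(Kq)$ to the right, and integrate against $Q$.
The logarithm contributes $\KL(Q,P)+\log(2/\delta)$, and the last bracket
contributes $K^{-1}\int_{\{q>0\}}W_m\,dP-1\le0$.
\end{proof}

\subsection{A corollary: batch learning from an iid sample}\label{sec:batch}

\paragraph{Framework.}
Let the $z_i$ be iid, with their natural filtration, and let $\ell(h,z)\ge0$ be a
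jointly measurable loss. Put $R(h)=\E[\ell(h,z_1)]$,
$\mathrm{Quad}(h)=\E[\ell(h,z_1)^2]$ and $R_m(h)=\frac1m\sum_{i=1}^m\ell(h,z_i)$.

\begin{corollary}[{\citealp[Theorem~2.3]{hg}}]
Fix $P$, $\lambda$ and $\delta$ as in Theorem~\ref{th:main}. With probability at
least $1-\delta$, for all $m\ge1$ and all $Q$,
\[
R(Q)\le R_m(Q)+\frac{\lambda}{2m}\sum_{i=1}^m\E_{h\sim Q}[\ell(h,z_i)^2]
+\frac{\lambda}{2}\mathrm{Quad}(Q)+\frac{\KL(Q,P)+\log(2/\delta)}{\lambda m}.
\]
\end{corollary}

\begin{proof}
The deduction is that of Haddouche and Guedj. Take $X_i(h)=R(h)-\ell(h,z_i)$ if
$\mathrm{Quad}(h)<\infty$, and $X_i(h)=0$ otherwise. Only posteriors with
$\mathrm{Quad}(Q)<\infty$ matter, and these are carried by predictors of the first
kind. For those predictors,
\[
X_i(h)^2+v_i(h)=\ell(h,z_i)^2-2R(h)\ell(h,z_i)+\mathrm{Quad}(h)
\le\ell(h,z_i)^2+\mathrm{Quad}(h).
\]
Apply Theorem~\ref{th:main} and divide by $m$.
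\end{proof}

\section{Online PAC-Bayes learning by the same argument}\label{sec:online}

\paragraph{Framework.}
The sample may again be dependent, and the prior at time $i$ is an
$\F_{i-1}$-measurable probability kernel $P_i$. Conditional moments are now
integrated against random priors, so their versions must be specified. We compute
them from a regular conditional law $\mu_i$ of $z_i$ given $\F_{i-1}$, which we
assume to exist, as it does on any standard Borel data space.

\paragraph{Definitions.}
Let $r_i(h)=\int\ell(h,z)\,d\mu_i(z)$, assumed finite, and set
\[
X_i(h)=r_i(h)-\ell(h,z_i),\qquad v_i(h)=\int(r_i(h)-\ell(h,z))^2\,d\mu_i(z).
\]

\begin{theorem}[{\citealp[Theorem~3.1]{hg}}]\label{th:online}
Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all
$m\ge1$ and all sequences of posteriors $(Q_i)$,
\[
\sum_{i=1}^m r_i(Q_i)\le\sum_{i=1}^m\E_{h\sim Q_i}\Bigl[\ell(h,z_i)
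+\frac{\lambda}{2}\bigl(X_i(h)^2+v_i(h)\bigr)\Bigr]
+\frac{\sum_{i=1}^m\KL(Q_i,P_i)+\log(1/\delta)}{\lambda}.
\]
\end{theorem}

\paragraph{Comparison with literature.}
The original proof runs the four blocks of Section~\ref{sec:blocks} on the product
space $\HH^m$. The proof below stays on $\HH$.

\subsection{Proof of Theorem~\ref{th:online}}

\begin{proof}
Replacing $\ell$ by $\lambda\ell$, assume $\lambda=1$. Let $A_i(h)$ be the $i$th
fraction in the first product of \eqref{eq:W}, and let $w_i=A_i(P_i)$. Given
$\F_{i-1}$, Tonelli's theorem for $\mu_i\otimes P_i$ yields $\E_{i-1}[w_i]=1$. So
$N_m=w_1\cdots w_m$ is a positive martingale of mean $1$. If $\tau$ is the first
time it exceeds $1/\delta$, then
\[
\delta^{-1}\PP(\tau\le n)\le\sum_{m=1}^n\E[N_m\one_{\tau=m}]
=\sum_{m=1}^n\E[N_n\one_{\tau=m}]\le1 .
\]
Thus, with probability at least $1-\delta$, we have
$\sum_{i\le m}\log w_i\le\log(1/\delta)$ for all $m$.

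Fix such an outcome, and any $m$ and $(Q_i)$ for which the right-hand side of the
theorem is finite. For $i\le m$, let $q_i=dQ_i/dP_i$. By \eqref{eq:id}, the three
numbers $1-X_i+X_i^2/2$, $1+v_i/2$ and $A_i/(w_iq_i)$ have product at least
$1/(w_iq_i)$, $Q_i$-almost everywhere. Summing $\log t\le t-1$ over them gives
\[
X_i\le\log q_i+\log w_i+\frac{X_i^2+v_i}{2}+\Bigl(\frac{A_i}{w_iq_i}-1\Bigr).
\]
The last bracket has nonpositive integral against $Q_i$. Integrate, and sum over
$i\le m$.
\end{proof}

\section{Conclusion}

The bound of Haddouche and Guedj is a statement about two conditional moments, and
it can be proved with polynomials of degree two. The probability in the proof is
confined to the first passage computation \eqref{eq:first}. The rest is the
deterministic inequality \eqref{eq:point}, integrated against the posterior.

\appendix

\section{Extension to Delyon's constants}\label{app:delyon}

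The variance term in \eqref{eq:hg} is known not to be optimal. Applying the general
theorem of \citet{cwr} to the supermartingale of \citet[Proposition~12]{delyon}
(see also \citealp[Lemma~3(f)]{howard}) lowers it to
$\frac{\lambda}{6}[M]_m(Q)+\frac{\lambda}{3}\langle M\rangle_m(Q)$.
Identity \eqref{eq:id} alone does not give these constants. Our argument reaches
them if we use Delyon's scalar inequality instead:
\[
\log(1+x+x^2/3)\ge x-x^2/6\qquad(x\in\mathbb{R}).
\]
This holds because the difference of the two sides vanishes at $0$ and has
derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$.

Take $\lambda=1$, and replace $X_i^2/2$ and $v_i/2$ in \eqref{eq:W} by $X_i^2/3$ and
$v_i/3$. The fractions are still positive with conditional mean $1$, so
\eqref{eq:first} is unchanged. In place of \eqref{eq:point} we get
\[
|M_m|-\frac{[M]_m}{6}-\frac{\langle M\rangle_m}{3}\le\log W_m
\le\log(Kq)+\Bigl(\frac{W_m}{Kq}-1\Bigr),
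\]
and integration against $Q$ finishes the proof as before.

\end{document}
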